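# Power Control with Interference Cancellation: An $O(\log\log P_{\max})$-Approximation for Wireless Capacity in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a wireless network in the SINR model can be approximated within a constant factor when powers are uniform, and also when they can be controlled. Much less is known when power control is combined with interference cancellation. Dinitz and Parter showed that selfish links lose a factor of $\Theta(\log(\Delta\cdot P_{\max}))$ in the worst case, where $\Delta$ is the ratio of the longest link to the smallest sender-receiver distance and powers lie in $[1,P_{\max}]$. To our knowledge no algorithm has a better guarantee, and this factor can be linear in the number $n$ of links.

We give a randomized polynomial-time $O(\log\log P_{\max})$-approximation for links in the plane, with any fixed path-loss exponent $\alpha>2$, any fixed threshold $\beta>1$, and arbitrary noise. The ratio does not depend on $\Delta$ and is always $O(\log n)$. With real-valued powers we also obtain a constant ratio in time $n^{O(\log P_{\max})}\,\mathrm{polylog}\,\Delta$. Both results follow from a structure theorem: up to a constant factor, cancellation is only needed inside groups of $O(\log P_{\max})$ links and inside groups whose receivers are nearly co-located. We also show that the logarithmic form of Braess's paradox is rare in noiseless networks with randomly placed receivers.

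## 1 Introduction

The *capacity* of a wireless network is the largest number of links that can succeed at the same time. Two standard technologies increase it. With *power control* (PC), each sender chooses its transmission power. With *interference cancellation* (IC), a receiver decodes the strongest signal it hears, subtracts it, and repeats until it reaches its own signal.

Together the two can do far more than either does alone. Suppose that all senders are at one point, all receivers are at another, and there is no noise. With only PC or only IC, a single link can succeed. With both, geometrically spaced powers let $\Omega(\log P_{\max})$ links succeed.

Dinitz and Parter [5] asked whether a network actually obtains the capacity that a new technology offers. For selfish links they found that it may not, and that the combination of PC and IC (which they call PIC) is the worst case. Adding PC to a network that already has IC can make an equilibrium worse by a factor of $\Omega(\log\Delta)$, and the price of total anarchy under PIC is $\Theta(\log(\Delta\cdot P_{\max}))$.

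This leaves a more basic question. Can the capacity of PIC be approached by *any* efficient method, even a centralized one? The usual analysis treats interference as a quantity to be kept small. Under IC a very strong interferer is harmless, while two strong interferers of similar strength are fatal. Which pairs are similar depends both on the receiver and on the powers that we are trying to choose.

### 1.1 Our Results

Throughout, links lie in the plane, $\alpha>2$ and $\beta>1$ are constants, and a transmitting sender uses a power in $[1,P_{\max}]$. Let $OPT$ be the capacity under PIC, with arbitrary real powers in this range. Our main result removes $\Delta$ from the known guarantee and improves the dependence on $P_{\max}$ exponentially.

**Theorem 1.** *There is a randomized algorithm, with expected running time polynomial in $n$, $\log\Delta$ and $\log P_{\max}$, that finds*
$$\Omega\!\left(\frac{OPT}{\log\min\{n,\log P_{\max}\}}\right)$$
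*links and powers under which they all succeed. It uses only the powers $1,2,4,\dots$ and $P_{\max}$.*

In particular, the theorem applies to the model of [5], where powers are integers. The ratio is superconstant only because of one subproblem, in which we must select $O(\log P_{\max})$ links. Solving this subproblem exhaustively gives the following.

**Theorem 2.** *If real powers are allowed, there is a randomized constant-factor approximation with expected running time $n^{O(\log P_{\max})}\,\mathrm{polylog}\,\Delta$. The factor depends only on $\alpha$ and $\beta$.*

The proofs have three parts. First, we show that a constant fraction of any solution splits into well-separated groups, each of which is small or has nearly co-located receivers (Section 3). The groups place a total "load" of $O(\log P_{\max})$ on every point of the plane. Second, we show that power control within the allowed range can absorb this much load, so no receiver has to decode a signal from another group (Section 4). Third, we construct the groups themselves, arranging that the receivers of a group can cancel what they need to (Section 5). A linear program then chooses among the candidate groups (Section 6).

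Dinitz and Parter also asked whether their paradox occurs in random networks. One of our lemmas answers this for its superconstant form, in the following model.

**Theorem 3.** *Suppose there is no noise. Fix the vector from each receiver to its sender arbitrarily, with lengths $\ell_1\le\dots\le\ell_n\le1$, and place the receivers independently and uniformly in the unit square. Let $u=\max\{i:\ell_i\le i^{-1/2}\}$, and let $\epsilon\le c/n$ for a small constant $c$. With probability $1-e^{-\Omega(u)}$, every $\epsilon$-regret history, with or without PC and with or without IC, has value between $\Omega(u)$ and $O(u+\log P_{\max})$.*

So when $u\ge\log P_{\max}$, these technologies change the value of an equilibrium by at most a constant factor.

### 1.2 Related Work

Without cancellation, constant-factor approximations for capacity were given by Goussevskaia, Halldórsson, Wattenhofer and Welzl [7] for uniform powers, by Halldórsson and Mitra [9] for monotone sublinear powers, and by Kesselheim [11, 12] for power control. The capacity game is due to Andrews and Dinitz [1], and its no-regret behavior was analyzed by Ásgeirsson and Mitra [3].

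With cancellation, Yuan et al. [15] proved NP-hardness for general gains and gave integer programs. Goussevskaia and Wattenhofer [8] studied scheduling, and Avin et al. [4] studied reception zones. Joint power control and cancellation has been treated by mixed-integer programming and iterative methods [16]. The closest work to ours is [5], whose $O(\log(\Delta\cdot P_{\max}))$ bound is the best worst-case guarantee we know for PIC. That bound rests on the geometric decay of cancelled signals, which is also our starting point.

We borrow several techniques.

- The recursion in Section 4 is a transposed form of Kesselheim's power assignment [11, 12]. We additionally need an exponential bound on its range, which resembles estimates for quasi-metric kernels [6].
- The last step of Section 3 adapts the amenability argument of [3].
- Links near the noise limit are treated separately, as in [12], where the idea is credited to Wan et al.
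- We use greedy ball selection in the style of Mettu and Plaxton [13], randomly shifted grids [2], a local feature size [14], and LP rounding with deletions as in [10].

## 2 Preliminaries

### 2.1 The Communication Model

Link $i$ has a sender $s_i$, a receiver $r_i$, and length $\ell_i=d(s_i,r_i)$. All sender-receiver distances are positive. If $s_i$ uses power $p_i$, its *signal* at $r_j$ is $p_i/d(s_i,r_j)^\alpha$. The *level* of link $j$ is its own signal, $\sigma_j=p_j/\ell_j^\alpha$.

A set $S$ of links with positive powers is *$\nu$-feasible* if, for every $j\in S$, every signal $x\ge\sigma_j$ from $S$ at $r_j$ satisfies
$$x\ \ge\ \beta\,\bigl(\nu+\text{the sum of the other signals from $S$ at $r_j$ that are at most }x\bigr).$$
Equal signals thus interfere with each other, as they do in the examples of [5]. *Feasible* means $0$-feasible. Write $P=P_{\max}$ and let $\eta\ge0$ be the noise. A *solution* is an $\eta$-feasible set with powers in $[1,P]$, and $OPT$ is the largest size of a solution.

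We use the following facts freely.

- A subset of a $\nu$-feasible set is $\nu$-feasible.
- Multiplying all powers by $c$ turns a $\nu$-feasible set into a $c\nu$-feasible set.
- The links of a $\nu$-feasible set succeed whenever noise and outside signals total at most $\nu$ at each receiver.
- If any two signals at any receiver differ by a factor of at least $4\beta$, then the set is $(\min_j\sigma_j)/(2\beta)$-feasible. We call such a set a *cascade*.

**Notation.** Hidden constants depend only on $\alpha$ and $\beta$. Logarithms are base 2, and are taken to be at least 1 in asymptotic bounds. Put
$$k=\lfloor(\log P)/3\rfloor,\qquad K=k+1,$$
so that $2^{3k}\le P<2^{3K}$. A *power of two* is a number $2^b$ with $b\in\mathbb Z$, and a *class* is an interval $[2^b,2^{b+1})$. The *spread* of a set $T$ is
$$\mu(T)=\max_{i\in T}p_i\Big/\min_{i\in T}\sigma_i .$$
Every link of $T$ has $\ell_i^\alpha\le\mu(T)$, and passing to a subset does not increase the spread. A *star* is a set of links whose receivers have diameter at most a quarter of its shortest length.

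A dyadic square $Q$ is half-open, and has side $\lambda_Q$ and center $x_Q$. The *node* $Q_i$ of link $i$ is the dyadic square containing $r_i$ with side in $[\ell_i,2\ell_i)$. Let $L(Q)=\{i:Q_i\subseteq Q\}$. A family of disks is *$A$-separated* if any two centers are at distance at least $A$ times the larger radius.

We assume unit-cost arithmetic on the reals. Each random step below retains at most $n$ links and has a known lower bound on its expected yield. We repeat the step until it achieves half of that bound, which takes expected polynomial time.

### 2.2 Basic Properties of Feasible Sets

**Fact 4.** *Let $S$ be feasible, let $j\in S$ and $a\ge\sigma_j$, and let $c>0$ be a constant.*

*(a) The signals at $r_j$ that are at most $a$ sum to at most $2a$.*

*(b) For $X\ge2$, only $O(\log X)$ signals at $r_j$ lie in $[ca,Xa]$.*

*(c) Among the links of $S$ that have length at least $c\rho$ and sender in a given disk of radius $\rho$, there are $O(1)$ in each power class.*

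*Proof.* The largest signal counted in (a) is at least $\sigma_j$, so it exceeds the sum of the others. For (b), use (a) on $[ca,a]$, and note that signals above $a$ differ by factors of at least $\beta$. For (c), cover the disk by $O(1)$ sets of diameter $c\rho/2$. Consider the links of one power class with senders in one of these sets, and let $j$ be any of them. All their signals at $r_j$ are $\Theta(\sigma_j)$, so (b) applies. ∎

The next two lemmas reduce the spread at a small cost in cardinality.

**Lemma 5.** *Suppose $\mu(T)\le R^\alpha$ and all lengths in $T$ are at most $R/Z$, where $Z\ge1$. For every integer $g\ge2$, the set $T$ splits into $g$ parts of spread at most $R^\alpha Z^{-\alpha(1-1/g)}$.*

*Proof.* Let $\pi$ be the largest power and let $X=Z^{\alpha/g}$. For $0\le a\le g-2$, the links with power in $(\pi X^{-a-1},\pi X^{-a}]$ have spread at most $X(R/Z)^\alpha$. The remaining links have spread at most $\mu(T)X^{-(g-1)}$. ∎

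**Lemma 6.** *Let $T$ be feasible, with lengths at most $\rho$ and all endpoints in a disk of radius $2\rho$. If $\mu(T)\le(X\rho)^\alpha$ with $X\ge2$, then some subset of at least $|T|/3-O(\log X)$ links has spread at most $\rho^\alpha$.*

*Proof.* By Lemma 5, with $R=X\rho$, $Z=X^2$ and $g=2$, the links of length at most $\rho/X$ form two sets of spread at most $\rho^\alpha$. Let $j$ have the lowest level in $T$. The links with $p_i\le\sigma_j\rho^\alpha$ form a third such set.

Every other link has $\ell_i>\rho/X$ and $\sigma_j\rho^\alpha<p_i\le\sigma_j(X\rho)^\alpha$. If $d(s_i,r_j)\ge\rho/X$, its signal at $r_j$ lies in $[4^{-\alpha}\sigma_j,X^{2\alpha}\sigma_j]$, and Fact 4(b) allows $O(\log X)$ such links. Fact 4(c) allows $O(\log X)$ with $d(s_i,r_j)<\rho/X$. ∎

The next lemma bounds the size of a feasible set by a purely geometric quantity.

**Lemma 7.** *Let $T$ be feasible with $\mu(T)\le R^\alpha$, where $R$ is a power of two. Let $U$ be the set of dyadic squares of side at most $R$ that contain the node of some link of $T$. Then $|T|=O(|U|)$.*

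*Proof.* Let $U^+$ consist of the squares of $U$ and their eight neighbors of equal size. It is closed under taking parents, up to side $R$. If $Q\in U^+$ contains receivers of $T$, its *leader* is the link of lowest level among them, with ties broken by index. Call that level $\sigma(Q)$.

A link that leads $Q$ also leads every smaller square of $U^+$ containing its receiver. So the squares led by $j$ form a chain of some length $n_j$, starting at the smallest square of $U^+$ that contains $r_j$. Clearly $\sum_jn_j\le9|U|$.

For a link $i$, follow the ratio $p_i/(\sigma(Q)\lambda_Q^\alpha)$ as $Q$ goes up from $Q_i$. It starts above $2^{-\alpha}$, falls by a factor of at most $2^\alpha$ per step, and is at most 1 at side $R$. Hence it lies in $(2^{-\alpha},1]$ at some $Q$. Charge $i$ to the leader $j$ of this square. Since $d(s_i,r_j)\le3\lambda_Q$, the signal of $i$ at $r_j$ is at least $6^{-\alpha}\sigma_j$.

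Fix $j$, and let $h$ be the smallest side in its chain. The links charged to $j$ have powers between $\sigma_j(h/2)^\alpha$ and $\sigma_j(2^{n_j}h)^\alpha$. Those with $d(s_i,r_j)\ge h/4$ number $O(n_j)$ by Fact 4(b).

Those with $d(s_i,r_j)<h/4$ have $\ell_i\ge h/4$. Indeed, otherwise $d(r_i,r_j)<h/2$ and the square of side $h/2$ containing $r_i$ is in $U$. The square of side $h/2$ containing $r_j$ would then be in $U^+$, contrary to the choice of $h$. So these links also number $O(n_j)$, by Fact 4(c). ∎

## 3 The Structure of Feasible Sets

In this section we prove the structure theorem.

**Theorem 8.** *Fix a constant $A_1\ge10$. Let $S$ be feasible with powers in $[1,P]$, and let $R_0$ be a power of two with $\mu(S)\le R_0^\alpha$. There is a family of dyadic squares $Q$ of side at most $R_0$, with nonempty sets $T_Q\subseteq S\cap L(Q)$, such that:*

*(a) $d(x_Q,x_{Q'})\ge A_1\max\{\lambda_Q,\lambda_{Q'}\}$ for $Q\ne Q'$;*

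*(b) $\sum_Q|T_Q|=\Omega(|S|)$;*

*(c) every $T_Q$ is a star or has $O(K)$ links;*

*(d) $|T_Q|\,\mu(T_Q)\le\lambda_Q^\alpha$;*

*(e) for every point $y$,*
$$\sum_Q\frac{|T_Q|\,\mu(T_Q)}{(\lambda_Q+d(x_Q,y))^\alpha}=O(K).$$

Most of the work goes into (a)–(c). A *piece* is a nonempty set $T\subseteq S$ together with a disk that contains all its endpoints and whose radius $\rho$ satisfies $\mu(T)\le\rho^\alpha$.

**Lemma 9.** *Let $H\ge8$ be a constant power of two. There is an $(H/8)$-separated family of pieces with $\Omega(|S|)$ links in total, each of which is a star or has $O(K)$ links.*

*Proof.* Let $M$ be a sufficiently large constant multiple of $K$. If $|S|<M$, then $S$ with a large disk is a piece. Otherwise let $\kappa(y)$ be the least radius of a closed disk around $y$ containing both endpoints of at least $M$ links of $S$. The function $\kappa$ is 1-Lipschitz. Write $\kappa_i=\kappa(r_i)$.

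Scan the receivers by nondecreasing $\kappa_i$. If an existing *hub* lies within distance $H\kappa_i$ of $r_i$, assign $i$ to it. Otherwise make $r_i$ a hub and assign $i$ to it. Distinct hubs $o,o'$ satisfy $d(o,o')>H\max\{\kappa(o),\kappa(o')\}$. Let $J$ be the number of hubs.

Let $\lambda_i$ be the power of two in $(\kappa_i/(2H),\kappa_i/H]$. The *cell* of $i$ is the dyadic square of side $\lambda_i$ containing $r_i$. Put $e_i=\sigma_i\kappa_i^\alpha$. We call link $i$

- *deep* if $e_i\le(2H)^{-\alpha}$, which implies $\ell_i\ge2H\kappa_i$ because $p_i\ge1$;
- *short* if $\ell_i\le\lambda_i$;
- *long* otherwise.

Reassign the short links that share a cell to the hub of one of them. Every link $i$ assigned to a hub $o$ still satisfies
$$d(r_i,o)=O(\kappa_i).\tag{1}$$

We build three separated families of pieces, with total sizes $W_1,W_2,W_3$, and show that $|S|=O(W_1+W_2+W_3)$. The largest family then proves the lemma.

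*Hubs.* For each hub $o$ take $M$ links within distance $\kappa(o)$ of it, and let $\rho=2\kappa(o)$. These links have spread at most $P\rho^\alpha$. Lemma 6 gives a piece of radius $\rho$ around $o$ with at least $M/3-O(K)\ge M/4$ links. These pieces are $(H/2)$-separated, and $W_1=\Omega(KJ)$. We may therefore discard $O(K)$ links per hub in what follows.

*Deep links.* For every link $j$ and hub $o$,
$$\sigma_j\le(d(r_j,o)+\kappa(o))^{-\alpha}\quad\Longrightarrow\quad d(r_j,o)\le2\kappa(o).\tag{2}$$
If not, the $M$ senders near $o$ would give signals at $r_j$ that are all at least $\sigma_j$ and within a factor $3^\alpha P$ of each other. This contradicts Fact 4(b) and the choice of $M$.

A deep link $i$ assigned to $o$ has $\kappa(o)\le\kappa_i$ and $d(r_i,o)\le H\kappa_i$. By (2), $d(r_i,o)\le2\kappa(o)$. Also $\ell_i\ge2H\kappa(o)$, so the deep links of $o$ form a star. Let $j$ have the lowest level among them, and put $R_o=\sigma_j^{-1/\alpha}\ge2H\kappa(o)$. For any other hub $o'$ we have $d(r_j,o')>2\kappa(o')$, so (2) gives
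$$R_o<d(r_j,o')+\kappa(o')\le2d(o,o').$$

In a star, the signal of $i$ at every receiver is $\Theta(\sigma_i)$. By Fact 4(b), a feasible star has $O(1)$ links in each class of levels. Discard the $O(K)$ links of this star with level below $H^\alpha P\sigma_j$. The rest have spread at most $(R_o/H)^\alpha$, so they lie within distance $2R_o/H$ of $o$. The resulting pieces are $(H/4)$-separated, and there are at most $W_2+O(KJ)$ deep links.

*Long links.* Fix a hub $o$, and let $I$ be the set of long and short links assigned to it. For a power of two $a$, let $j(a)$ maximize $\kappa_j$ among the links $j\in I$ with $e_j\le a$, if there are any. Put $t(a)=\kappa_{j(a)}$. Then $t(a)$ is nondecreasing and $\sigma_{j(a)}\le a/t(a)^\alpha$. By Fact 4(b),
$$\text{only $O(1)$ signals at $r_{j(a)}$ are }\Theta\bigl(a/t(a)^\alpha\bigr).\tag{3}$$

For a long link $i\in I$, define the nondecreasing function
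$$F_i(t)=p_i\Bigl(\frac{t}{t+d(s_i,o)}\Bigr)^\alpha .$$
Since $\ell_i>\kappa_i/(2H)$, (1) gives $F_i(\kappa_i)\ge2c\,e_i$ for a constant $c>0$. The inequality $F_i(t(a))\ge ca$ therefore holds for the power of two $a\in[e_i,2e_i)$, and it fails for $a>P/c$. Charge $i$ to the largest $a$ for which it holds. Then
$$ca\le F_i(t(a))\le F_i(t(2a))<2ca .$$
As $a\ge e_i>(2H)^{-\alpha}$, only $O(K)$ values of $a$ are charged.

Fix $a$, and write $j=j(a)$ and $t=t(a)$. Consider a link $i$ charged to $a$. If $d(s_i,r_j)\ge t/2$, then $d(s_i,r_j)=\Theta(t+d(s_i,o))$ by (1). Its signal at $r_j$ is then $\Theta(a/t^\alpha)$, and (3) allows $O(1)$ such links. If $d(s_i,r_j)<t/2$, then $p_i=\Theta(F_i(t))=\Theta(a)$, and $t/2\le\kappa(s_i)\le\kappa_i+\ell_i=O(\ell_i)$. Fact 4(c) allows $O(1)$ such links. So each hub has $O(K)$ long links.

*Short links.* With $o$ and $I$ as before, let
$$E(t)=\min\bigl(\{P\}\cup\{e_j:j\in I,\ \kappa_j\ge t\}\bigr).$$
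This function is nondecreasing, with values in $[(2H)^{-\alpha},P]$. Call a short link $i\in I$ *loud* if $p_i>E(8H\lambda_i)$.

For a loud link $i$, let $a$ be the power of two in $[p_i,2p_i)$. Then $t(a)\ge8H\lambda_i\ge2\kappa(s_i)$. The Lipschitz property and (1) give $d(s_i,r_{j(a)})=\Theta(t(a))$. By (3) there are $O(1)$ loud links for each $a$, and hence $O(K)$ at this hub.

Now consider the short links of $I$ that share a cell of side $\lambda$ and are not loud. Suppose there are $N\ge1$ of them. Their endpoints lie within $3\lambda<\kappa_i$ of any one of their receivers $r_i$, so $N<M$. Their powers are at most $E(8H\lambda)$, and their levels are at least $E(\lambda)/(2H\lambda)^\alpha$. Apply Lemma 6 with $\rho=\lambda$, or take a single link if that is better. We get a piece of radius $2\lambda$ around the center of the cell, whose size $w\ge1$ satisfies
$$N=O\bigl(w+\log E(8H\lambda)-\log E(\lambda)\bigr).$$
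By (1), the hub has $O(1)$ cells of each side. The differences of logarithms therefore telescope to $O(K)$ per hub.

It remains to separate these pieces, over all hubs. Suppose the cells of $i$ and $j$ have $\lambda_i\ge\lambda_j$ and centers within distance $H\lambda_i/4$. Then $d(r_i,r_j)\le\kappa_i/2$, so $\lambda_j\ge\lambda_i/4$. Each cell is thus this close to only $O(1)$ others. Color the cells properly with $O(1)$ colors and keep the heaviest color. This gives an $(H/8)$-separated family, and there are $O(W_3+KJ)$ short links. ∎

*Proof of Theorem 8.* Apply Lemma 9 with $H\ge16A_1+48$. We refine its pieces in three steps, each of which keeps a constant fraction of the links. Property (c) passes to subsets.

*Squares.* For a piece $T$ of radius $\rho$, let $\lambda$ be the smaller of $R_0$ and the power of two in $[\rho,2\rho)$. Then $\mu(T)\le\lambda^\alpha$. Split $T$ according to the dyadic square of side $\lambda$ that contains each receiver. Group these squares by their integer coordinates modulo $\lceil A_1\rceil$, and keep the heaviest group. The centers of the squares lie within $3\rho$ of the center of the piece, so (a) holds both within and between pieces.

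*Property (d).* Let $T$ be the set in a square of side $\lambda$, and let $w=|T|$. Fix $b\in(1/\alpha,1/2)$, which is possible because $\alpha>2$, and let $Z=w^b$. Since $\mu(T)\le\lambda^\alpha$, the links longer than $\lambda/Z$ have powers within a factor $Z^\alpha$ of each other. Their senders are covered by $O(Z^2)$ disks of radius $\lambda/Z$. By Fact 4(c) they number $O(Z^2\log Z)$, which is at most $w/2$ once $w$ exceeds a constant.

In that case discard them, and apply Lemma 5 with a constant $g$ satisfying $\alpha b(1-1/g)\ge1$. We obtain at least $w/(2g)$ links of spread at most $\lambda^\alpha/w$. For smaller $w$, keep a single link. Now (d) holds.

*Property (e).* Let $T_Q$ denote the current sets, and let $v_Q=\lceil|T_Q|/4\rceil$. Pair the $v_Q$ senders of highest power in $T_Q$ with the $v_Q$ receivers of lowest level. For a pair $f$ with power $p_f$ and level $\sigma_f$, put $m_f=p_f/\sigma_f$. Let $T'_Q$ be $T_Q$ without its $v_Q-1$ links of highest power and its $v_Q-1$ links of lowest level. Then
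$$|T'_Q|\ge|T_Q|/2\qquad\text{and}\qquad\mu(T'_Q)\le m_f\le\mu(T_Q).$$

For a pair $f$ of $Q$, put $x_f=x_Q$ and $\phi_f(y)=m_f/(\lambda_Q+d(x_Q,y))^\alpha$. Write $f\sim f'$ if the two pairs belong to different squares and have the same power class. In that case, by (a), the sender of $f'$ gives a signal $\Theta(\sigma_f\phi_f(x_{f'}))$ at the receiver of $f$. By (d) this signal is $O(\sigma_f)$. Fact 4(a) therefore gives a constant $C$ such that
$$\sum_{f'\sim f}\phi_f(x_{f'})\le C\qquad\text{for every }f.$$
Call $f'$ *good* if $\sum_{f\sim f'}\phi_f(x_{f'})\le4C$. By averaging, at least three quarters of the pairs are good.

Fix a point $y$ and a power class, and let $f'$ be the good pair of this class with $x_{f'}$ nearest to $y$. Every good pair $f$ of the class has $d(x_f,x_{f'})\le2d(x_f,y)$, so $\phi_f(y)\le2^\alpha\phi_f(x_{f'})$. The pairs in the square of $f'$ contribute at most 1 to $\sum_f\phi_f(y)$, by (d). Hence the good pairs of one class contribute $O(1)$, and all good pairs contribute $O(K)$.

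Keep the squares in which at least half of the pairs are good. They hold at least half of all pairs. In each of them, $|T'_Q|\,\mu(T'_Q)\le8\sum_{f\text{ good}}m_f$. So the sets $T'_Q$ in these squares satisfy (a)–(e). ∎

## 4 Power Control Between Clusters

We next show that a load bound like Theorem 8(e) is also sufficient. A *cluster* consists of a disk with center $x$ and radius $\rho$, a set of $w\ge1$ links inside it with powers at most 1, and a *mass* $m\le\rho^\alpha$ such that the set is $(w/m)$-feasible. For two clusters $t$ and $u$, put $d_{tu}=d(x_t,x_u)$ and $a_{tu}=m_u/d_{tu}^\alpha$.

**Lemma 10.** *There is a constant $A\ge4$ with the following property. Suppose we are given $A$-separated clusters with $\sum_{u\ne t}a_{tu}=O(K)$ for every $t$. In expected polynomial time we can find a subfamily with a constant fraction of the links, and integers $b_t\in[0,k]$, such that multiplying the powers of each cluster $t$ by $2^{-b_t}$ makes the union of the subfamily $1/(4\max_tm_t)$-feasible.*

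*Proof.* We first claim that there is $\theta=O(A^{-\alpha})$ such that for every $t$,
$$\sum_{u\ne t}\frac{\min\{m_t,m_u\}}{d_{tu}^\alpha}\le\theta.\tag{4}$$
Let $g_u=\min\{m_t,m_u\}^{1/\alpha}$. The open disks of radius $Ag_u/2$ around the points $x_u$, including $u=t$, are disjoint. For $u\neq t$, the disk of $u$ lies within distance $3d_{tu}/2$ of $x_t$. The sum in (4) is therefore at most
$$g_t^{\alpha-2}\cdot O(A^{-2})\int_{|z|\ge Ag_t/2}|z|^{-\alpha}\,dz=O(A^{-\alpha}).$$

Let $B=2^{\alpha+5}$, and choose $A$ so that $B^2\theta\le1/4$. Sample the clusters with a small constant probability, and discard each $t$ whose sum $\sum_ua_{tu}$ over the sample exceeds $K/(2^{\alpha+2}B)$. By Markov's inequality, a constant fraction of the links remains in expectation. Number the remaining clusters by nonincreasing mass, and define
$$z_t=1+B\sum_{u<t}z_ua_{tu}.$$
Cluster $t$ will lower its powers by a factor of about $z_t$. We need three bounds:
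$$z_vm_v\le2m_1,\qquad z_v<2^{k+2},\qquad\sum_{t\ne v}z_ta_{vt}\le\frac{2z_v}{B}.\tag{5}$$

The first follows by induction from (4), because $z_vm_v=m_v+B\sum_{u<v}(z_um_u)\,m_v/d_{uv}^\alpha$.

For the other two, fix $v$ and put $y_t=Bz_ta_{vt}$ for $t\ne v$. For distinct $t,u,v$, one of $d_{tu}$ and $d_{vt}$ is at least $d_{uv}/2$, so
$$a_{tu}a_{vt}\le2^\alpha a_{vu}(a_{ut}+a_{vt}).$$
Substitute this into the definition of $z_t$, and use $a_{tv}\le1$ for the term $u=v$. We get
$$y_t\le Ba_{vt}+2^\alpha B\sum_{u<t,\ u\ne v}y_u(a_{ut}+a_{vt})+\mathbf 1_{t>v}\,B^2z_va_{vt}.\tag{6}$$
By (4), $\sum_{t>u}a_{ut}\le\theta$ for every $u$.

For $q<v$ let $Y_q=1+\sum_{t\le q}y_t$, so that $z_v=Y_{v-1}$. Summing (6) over $t\le q$ gives
$$Y_q\le1+2^\alpha B\theta\,Y_q+2^\alpha B\sum_{t\le q}a_{vt}Y_{t-1}.$$
Hence $Y_q\le2+2^{\alpha+1}B\sum_{t\le q}a_{vt}Y_{t-1}$. By induction on $q$,
$$z_v\le2\prod_{t<v}\bigl(1+2^{\alpha+1}Ba_{vt}\bigr)\le2e^{K/2}<2^{k+2}.$$

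Next let $Y'=\sum_{t>v}y_t$. Summing (6) over $t>v$ gives
$$Y'\le B\theta+2^{\alpha+1}B\theta\,(z_v+Y')+B^2\theta z_v\le\frac{z_v}2+\frac{z_v+Y'}4 .$$
So $Y'\le z_v$, and this proves the third bound in (5).

Set $b_t=\max\{0,\lfloor\log z_t\rfloor-1\}$. Then $b_t\le k$, and $\pi_t=2^{-b_t}$ lies in $[1/z_t,4/z_t]$. After scaling, cluster $t$ tolerates noise and outside signals totalling $\pi_tw_t/m_t$. Cluster $v$ contributes at most $2^\alpha w_v\pi_v/d_{vt}^\alpha$ at any receiver of $t$. Let $I_t$ be the sum of these bounds over $v\ne t$, divided by the tolerance of $t$. By (5),
$$\sum_tw_tI_t\le2^{\alpha+2}\sum_v\frac{w_v}{z_v}\sum_{t\ne v}z_ta_{vt}\le\frac14\sum_vw_v .$$
The clusters with $I_t\le1/2$ thus hold at least half of the links, and we keep them. Each has unused tolerance at least $1/(2z_tm_t)\ge1/(4m_1)$. ∎

## 5 Interference Cancellation Within a Cluster

The *local problem* takes a set $L'$ of links and a power of two $R$. A *local solution* is a subset of $L'$ that is $1/(8\beta R^\alpha)$-feasible with powers in $[2^{-2k},1]$. A *benchmark* is a feasible set $T\subseteq L'$ with powers in $[1,P]$ and $\mu(T)\le R^\alpha$. Our algorithms do not know the benchmark. In Lemmas 11 and 13, all output powers are powers of two.

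### 5.1 Stars

**Lemma 11.** *In polynomial time we can find a local solution of size $\Omega(|T|)$ for every benchmark $T$ that is a star.*

*Proof.* Try every $j\in L'$ as the shortest link of $T$. Then $T$ lies in the pool of links $i\in L'$ with $\ell_i\ge\ell_j$ and $d(r_i,r_j)\le\ell_j/4$. In this pool, the distance from $s_i$ to any receiver lies in $[\ell_i/2,3\ell_i/2]$.

Join link $i$ of the pool to an integer $b\ge0$ if some power in $\{1,\frac12,\dots,2^{-k}\}$ gives it a level in $[2^b,2^{b+1})\cdot R^{-\alpha}$. Compute a maximum matching. Sort its edges by $b$ and keep every $G$-th edge, starting with the first, where $G$ is a large constant. With the corresponding powers, these links form a cascade with levels at least $R^{-\alpha}$. So they are a local solution.

It remains to show that the matching is large. A third of $T$ has powers within a factor less than $2^K$ of each other. Divide these powers by the largest of them, and round up to powers of two. The new powers are at least $2^{-k}$, and the new levels are at least $R^{-\alpha}$. A feasible star has $O(1)$ links in each class of levels, and this remains true after the scaling and rounding. So there is a matching of size $\Omega(|T|)$. ∎

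### 5.2 Small Sets

Suppose some links are matched to distinct dyadic squares, each containing the node of its link. We call these squares *tokens*. The matching is *packed* if, for each matched link, every dyadic square from its node up to its token is a token. The next lemma turns $t$ tokens around a common point into a cascade of $\Omega(t)$ links.

**Lemma 12.** *Let $u_1,\dots,u_t$ be distinct tokens of a packed matching, each of side at most $\lambda$. Let $y$ be a point with $d(y,x_{u_a})=O(\lambda_{u_a})$ for all $a$. In expected polynomial time we can find between $\Omega(t)$ and $t$ links of $\bigcup_aL(u_a)$, all of them matched, and powers in $\{1,\frac12,\dots,2^{-t}\}$ that make them $2^{-t}/(2\beta\lambda^\alpha)$-feasible.*

*Proof.* Let $F$ be the set of tokens that can be reached from some $u_a$ by zero or more steps to a child that is a token. Under the parent relation, $F$ is a forest whose roots are among the $u_a$, and $|F|\ge t$. Let $T_0$ be the set of links matched to $F$. Since the matching is packed, their nodes also belong to $F$.

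We first move the senders away from the receivers. Define the 1-Lipschitz function
$$h(z)=\min_{i\in T_0}\bigl(\ell_i+d(z,r_i)\bigr),$$
and note that $h(s_i)\le2\ell_i$. For $j\in T_0$, let $W_j$ be the dyadic square containing $r_j$ with side in $(h(r_j)/20,h(r_j)/10]$. Mark each distinct such square independently with probability $1/2$. Keep link $i$ if $W_i$ is marked and $W_j$ is unmarked for every $j$ with $d(s_i,r_j)\le h(s_i)/10$.

For a given $i$, the latter squares have side $\Theta(h(s_i))$ and lie within distance $0.3\,h(s_i)<\ell_i$ of $s_i$. So there are $O(1)$ of them, and none is $W_i$. Each link is therefore kept with constant probability. We obtain a set $T_1$ of $\Omega(|F|)$ links with
$$d(s_i,r_j)>h(s_i)/10\qquad\text{for all }i,j\in T_1.\tag{7}$$

Next we give each $i\in T_1$ a *site* $(x,g)$, which consists of a point and a scale. Let $j$ attain the minimum in $h(s_i)$, and let $Q\supseteq Q_j$ be the dyadic square containing $r_j$ with side in $[h(s_i),2h(s_i))$. If $Q\in F$, the site is $(x_Q,\lambda_Q)$. Otherwise $Q$ contains a root of $F$, so $d(y,x_Q)=O(\lambda_Q)$, and the site is $(y,\lambda_Q)$. In both cases $d(s_i,x)=O(g)$. Together with (7), this gives
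$$d(s_i,r)=\Theta\bigl(g+d(x,r)\bigr)\qquad\text{for every receiver $r$ of }T_1.\tag{8}$$

We now arrange the sites in a sequence. List the pairs $(y,g)$ by increasing $g$, where $g$ ranges over the scales of the sites at $y$ and the sides of the roots of $F$. For each root $u$, insert after $(y,\lambda_u)$ an Euler tour of its tree, written as pairs $(x_Q,\lambda_Q)$, followed by another copy of $(y,\lambda_u)$. Repeat entries as needed so that every link of $T_1$ has its own position holding its site.

The sequence has length $O(|F|)$. Consecutive entries $(x,g),(x',g')$ satisfy $g+d(x,x')=O(g')$. Hence there is a constant $C$ such that for every point $r$,
$$g+d(x,r)\le C\bigl(g'+d(x',r)\bigr).\tag{9}$$

Give the link at position $b$ the power $2^{-Gb}$, where $G$ is a large constant integer. By (8) and (9), at every receiver of $T_1$ the signal from an earlier position is at least $4\beta$ times the signal from any later position. So $T_1$ is a cascade.

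Finally, cut the sequence into blocks of $\lceil t/G\rceil$ positions. There are $O(|F|/t)$ blocks, so one of them holds $\Omega(t)$ links. Scale their powers so that the largest is 1. The smallest is then at least $2^{-t}$, and all levels are at least $2^{-t}/\lambda^\alpha$. ∎

**Lemma 13.** *In expected polynomial time we can find a local solution of size $\Omega(|T|/\log\min\{n,K\})$ for every benchmark $T$ with $O(K)$ links.*

*Proof.* Join each link of $L'$ to all dyadic squares of side at most $R$ that contain its node. By Lemma 7, every subset $T'\subseteq T$ has $\Omega(|T'|)$ neighbors. Hall's theorem, applied with a constant number of copies of each square, shows that there is a matching of size $\Omega(|T|)$.

Compute a maximum matching, and cut it down to $K$ edges if it is larger. Its size $N$ is $\Omega(|T|)$ and at most $\min\{n,K\}$. While some matched link has an unmatched neighbor smaller than its token, move the link there. The resulting matching is packed.

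*Boxes.* Let $\Lambda\ge8\beta A$ be a constant power of two. Consider the tokens in the most common residue class of $\log(\text{side})$ modulo $\log\Lambda$. Build nested square grids, one for each side in that class up to $\Lambda^2R$, with a common origin chosen uniformly in $[0,\Lambda^2R)^2$. The *box* of a token $u$ is the grid square of side $\Lambda\lambda_u$ containing $x_u$.

The *middle* of a square is the concentric square of half its side. Call $u$ *safe* if $x_u$ lies in the middle of its box and in the middle of the parent of its box. This has probability $1/16$. At most $\Lambda^2$ tokens share a box, so we can select $\Omega(N)$ safe tokens with distinct boxes. The unselected tokens remain in the matching.

*Chains.* Label each selected box by $\lfloor\log q\rfloor$, where $q$ is the number of selected boxes it contains, including itself. Keep the boxes with the most common label. There are $\Omega(N/\log N)$ of them. A box cannot contain two disjoint boxes that have its own label. So the kept boxes split into chains under inclusion, and the top boxes of different chains are disjoint.

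*Clusters.* Consider a chain $V_1\subset\dots\subset V_z$ with tokens $u_1,\dots,u_z$. We build a cluster with $\Omega(z)$ links, radius $2\beta\lambda$ and mass $2\beta\lambda^\alpha$, for some $\lambda\le R$. Its center will lie in the middle of a grid square of side $\Lambda\lambda$ inside $V_z$.

If $z=1$, take the link of $u_1$ with power 1, center $x_{u_1}$ and $\lambda=\lambda_{u_1}$.

If $z\ge2$, let $\lambda$ be the side of $V_{z-1}$ and take the center $x_{u_{z-1}}$. This point lies in the middle of the parent of $V_{z-1}$, which is contained in $V_z$. Let $t=\lfloor z/2\rfloor$, and note that $t\le k$. Apply Lemma 12 to $u_1,\dots,u_t$ with any $y\in V_1$. These tokens have centers in $V_{z-1}$ and sides at most $\lambda\Lambda^{-t}$. So the resulting $w\le t$ links lie within distance $2\lambda$ of the center, and they tolerate noise
$$\frac{2^{-t}\Lambda^{\alpha t}}{2\beta\lambda^\alpha}\ \ge\ \frac{w}{2\beta\lambda^\alpha}.$$

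Each center is at distance at least $\Lambda\lambda/4\ge A\cdot2\beta\lambda$ from the complement of its top box. So the clusters are $A$-separated. There are at most $K$ of them, so the load condition of Lemma 10 holds as well. That lemma gives a $1/(8\beta R^\alpha)$-feasible set of $\Omega(N/\log N)$ links, with powers at least $2^{-2k}$. ∎

The choice of a single label is the only step of our algorithm that loses more than a constant. With more time we can avoid it.

**Lemma 14.** *If $k\ge1$, then in time $n^{O(K)}$ we can find a local solution, with real powers, of size $\Omega(|T|)$ for every benchmark $T$ with $O(K)$ links.*

*Proof.* We first show that such a solution exists with at most $K$ links. Since $P<2^{6k}$, we may pass to a constant fraction of $T$ that has at most $K$ links and powers within a factor $2^{2k}$. Scale the largest power to 1, so that all levels are at least $R^{-\alpha}$.

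Sample each link with probability $1/4$. Keep a sampled link $j$ if two conditions hold at $r_j$:

- the sampled signals weaker than $\sigma_j$ sum to at most $\sigma_j/(2\beta)$;
- the weakest signal stronger than $\sigma_j$, if there is one, was not sampled.

The conditions are independent and hold with probabilities at least $1/2$ and $3/4$. The first leaves room for noise $\sigma_j/(2\beta)$ when $r_j$ decodes its own signal. The second leaves room for noise $\sigma_j$ at every earlier stage. So the kept links form a local solution of expected size $\Omega(|T|)$.

To find the largest local solution with at most $K$ links, enumerate all sets of $w\le K$ links. The order of the signals at all their receivers is determined by $O(w^3)$ hyperplanes in the space of powers. We can enumerate the $w^{O(w)}$ cells of this arrangement. For fixed orders, the decoding conditions form a linear system in $w$ variables, which can be solved in time $w^{O(w)}$. ∎

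## 6 The Algorithm

We now prove Theorems 1 and 2. Let $\gamma=\log\min\{n,K\}$ if we use Lemma 13, and $\gamma=1$ if we use Lemma 14. When $k=0$, Lemma 13 already gives a constant ratio.

Let $R_\eta=(P/\eta)^{1/\alpha}$, which is infinite if $\eta=0$, and let $\delta=(256\beta)^{-1/\alpha}/4$. Call a link *weak* if $\ell_i>\delta^2R_\eta$. We solve the problem separately on the weak links and on the other links, and return the better solution.

**Weak links.** We use the known fact that capacity with uniform powers and without cancellation has a polynomial-time constant-factor approximation, for any positive noise [12, Theorem 5]. It suffices to show that any solution $S$ consisting of weak links contains $\Omega(|S|)$ links that succeed at power $P$ without cancellation.

The lengths in $S$ are at most $R_\eta$, and the powers are at least $\delta^{2\alpha}P$. By Fact 4(c), every disk of radius $2R_\eta$ contains $O(1)$ senders of $S$. So a constant fraction of $S$ has senders pairwise more than $2R_\eta$ apart. In this subset every interfering signal is below $\eta$, so none is cancelled. The interference at $r_j$ is therefore at most $P/(\beta\ell_j^\alpha)-\eta$.

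Raising all powers to $P$ multiplies the interference by at most $\delta^{-2\alpha}$. Now sample the links with probability $\delta^{2\alpha}/2$. By Markov's inequality, each sampled link succeeds with probability at least $1/2$.

**Candidates.** From now on assume that no link is weak. Let $R_0$ be the smallest power of two that is at least $\min\{\delta R_\eta,\ P^{1/\alpha}\max_i\ell_i\}$. An optimal solution has spread at most $P\max_i\ell_i^\alpha$. If $\eta>0$ it also has spread at most $R_\eta^\alpha$, and we apply Lemma 5 with $Z=\delta^{-2}$ and $g=2$. In either case there is a feasible set $S$ with powers in $[1,P]$, $|S|\ge OPT/2$ and $\mu(S)\le R_0^\alpha$.

Consider every dyadic square $Q$ with $\lambda_Q\le R_0$ and $L(Q)\ne\emptyset$, and every power of two $R$ between $\min_i\ell_i$ and $\lambda_Q$. Run Lemma 11 and Lemma 13 (or Lemma 14) on $(L(Q),R)$, and let $T(Q,R)$ be the larger output. For every integer $w$ with
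$$1\le w\le|T(Q,R)|\qquad\text{and}\qquad wR^\alpha\le(2\lambda_Q)^\alpha,$$
create a *candidate* from any $w$ of these links. It is a cluster with center $x_Q$, radius $16\beta\lambda_Q$ and mass $8\beta wR^\alpha$. There are $O(n^2\log^2(\Delta P))$ candidates.

**Selection.** For a sufficiently large constant $C$, maximize $\sum_tw_t\xi_t$ over $\xi\ge0$, subject to the following two constraints for every candidate $t$:
$$\sum_{u:\ \rho_u\ge\rho_t,\ d_{tu}<A\rho_u}\xi_u\le1,\qquad\qquad\sum_u\frac{\xi_u\,m_u}{(\rho_u+d_{tu})^\alpha}\le CK.\tag{10}$$

We claim that the optimum is $\Omega(OPT/\gamma)$. Apply Theorem 8 to $S$ with $A_1=32\beta A$. For each square $Q$ of the resulting family, let $R$ be the smallest power of two with $R^\alpha\ge\mu(T_Q)$. Then $T_Q$ is a benchmark for $(L(Q),R)$. By part (c),
$$w=\min\{|T_Q|,|T(Q,R)|\}=\Omega(|T_Q|/\gamma).$$
By part (d), the triple $(Q,R,w)$ defines a candidate, and its mass is $O(|T_Q|\,\mu(T_Q))$. Set $\xi=1$ on these candidates and $\xi=0$ elsewhere. By part (a) they are $2A$-separated, which gives the first constraint. Part (e) gives the second constraint, and part (b) gives the claimed value.

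**Rounding.** Sample each candidate $t$ independently with probability $\xi_t/4$. Keep a sampled $t$ if no other sampled candidate appears in its first sum in (10), and if $\sum m_u/(\rho_u+d_{tu})^\alpha\le CK$ over the other sampled candidates $u$. Each condition fails with probability at most $1/4$.

The kept clusters are $A$-separated, so they share no links, and they hold $\Omega(OPT/\gamma)$ links in expectation. Since $d_{tu}\ge\rho_u$ for any two of them, they also satisfy the load condition of Lemma 10.

Apply that lemma, and then multiply all powers by $2^{3k}$. The final powers lie in $[1,2^{3k}]\subseteq[1,P]$. If $\eta>0$, every mass is at most $8\beta(4\delta R_\eta)^\alpha=P/(32\eta)$, so the resulting set tolerates noise
$$\frac{2^{3k}}{4\max_tm_t}\ \ge\ \eta .$$
It is therefore a solution of size $\Omega(OPT/\gamma)$. This proves Theorems 1 and 2. ∎

*Remark.* Some papers allow any power in $(0,P]$ and assume $\eta>0$. A successful link then uses power at least $\eta\min_i\ell_i^\alpha$. Taking this as the unit of power, Theorem 1 gives an $O(\log\log\Gamma)$-approximation in that model, where $\Gamma=P/(\eta\min_i\ell_i^\alpha)$ is the largest signal-to-noise ratio of a link.

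## 7 Random Networks

We recall the game of [1, 5]. In each round a link earns $1$ if it succeeds, $-1$ if it transmits and fails, and $0$ if it is silent. In an *$\epsilon$-regret history*, no link could raise its average utility by more than $\epsilon$ by switching to a fixed strategy. The *value* of a history is the average number of successes per round.

*Proof of Theorem 3.* For the upper bound, note that the successful links of any round form a feasible set of spread at most $P$. At most $u$ of them are among the $u$ shortest links. The others are longer than $(u+1)^{-1/2}$. Only $O(u+\log P)$ dyadic squares meet the unit square and have side between $(u+1)^{-1/2}$ and $2P^{1/\alpha}$. By Lemma 7, every round has $O(u+\log P)$ successes.

For the lower bound, divide the unit square into $\lceil\sqrt u\rceil^2$ equal cells. By the standard occupancy bound, with probability $1-e^{-\Omega(u)}$ the receivers of the $u$ shortest links meet $\Omega(u)$ cells. Let $I$ contain one of these links from each such cell. Their lengths are at most $u^{-1/2}$ and $\alpha>2$, so every sender $s$ satisfies
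$$\sum_{j\in I}\min\bigl\{1,\ \beta\ell_j^\alpha/d(s,r_j)^\alpha\bigr\}=O(1).\tag{11}$$

We finish with the argument of [3, 5]. Suppose $j\in I$ transmits in fewer than half of the rounds. Its average utility is below $1/2$, so transmitting at full power would fail in at least a $1/4-\epsilon/2$ fraction of the rounds. In each such round, with or without IC, the terms of (11) for $j$ sum to at least 1 over the other active senders.

If half of the links of $I$ are of this kind, then (11) shows that the average number of active senders is $\Omega(u)$. Otherwise half of the links of $I$ transmit in at least half of the rounds, and the same conclusion holds. Finally, comparison with silence shows that on average the failures exceed the successes by at most $\epsilon n\le c$. So the value is $\Omega(u)$. ∎

## 8 Conclusion

Selfish links may realize only a $1/\log(\Delta\cdot P_{\max})$ fraction of the capacity offered by power control with interference cancellation. We have shown that in the plane, for $\alpha>2$, a centralized polynomial-time algorithm realizes an $\Omega(1/\log\log P_{\max})$ fraction. We have also shown that, up to a constant factor, cancellation is only needed inside stars and inside groups of $O(\log P_{\max})$ links.

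Several questions remain. We have not obtained a constant ratio in polynomial time for unbounded $P_{\max}$, and we have no hardness result that excludes one. By Section 6, it would suffice to improve Lemma 13. It would also be interesting to achieve our guarantee in a distributed way, for example through utilities under which every no-regret history is nearly optimal. Finally, Theorem 3 only rules out superconstant losses, and it remains open how often the constant-factor forms of Braess's paradox occur in random networks.
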